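# Reversed Dikin Ellipsoids and Affine Interior Point Methods without a Projective Transformation

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a linear objective on a polytope in $\mathbb R^n$ with $m$ constraints, and write $D_x$ for the Dikin ellipsoid at $x$. The randomized linear programming algorithm of Kannan and Narayanan moves from $x$ to $y$ only if $y\in D_x$ and $x\in D_y$. The first condition is Dikin's, and the second is there to make a Markov chain reversible. We ask which of them makes ascent converge, and show that it is the second.

Moving to a random better point $y$ with $y\in D_x$ can lead to a wrong vertex of a cube. Moving to a random better point $y$ with $x\in D_y$ reaches relative error $\epsilon$ from the analytic center in $O(\sqrt{mn}\ln\frac1\epsilon)$ expected steps, which is tight. The previous bound for a single Dikin walk was $O(mn^2\ln\frac m\epsilon)$, after a projective transformation. Moving to the *best* point $y$ with $x\in D_y$, which is Dikin's method with $x$ and $y$ exchanged, takes $O(\sqrt m\ln\frac1\epsilon)$ steps. This last bound also holds for semidefinite and hyperbolic programs, on which Dikin's method may fail to reach the optimum.

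## 1 Introduction

We study the set of points whose Dikin ellipsoid contains a given point. Let $K=\{x: a_i^Tx\le b_i,\ 1\le i\le m\}$ be a bounded full-dimensional polytope in $\mathbb R^n$, $n\ge3$. Put

$$\ell_i(x)=b_i-a_i^Tx,\qquad \phi=-\sum_i\ln \ell_i,\qquad H=\nabla^2\phi,\qquad \|h\|_x^2=h^TH(x)h .$$

For a radius $r\in(0,1)$, the Dikin ellipsoid and the *reverse body* at $x$ are

$$D_x=\{y:\|y-x\|_x\le r\},\qquad R_x=\{y\in\operatorname{int}K: x\in D_y\}.$$

For small $r$ the two sets share nearly all of their volume, but as trust regions they behave very differently. Ascent through reverse bodies has three features.

1. It is affine invariant and memoryless. It uses no projective transformation, target value, barrier parameter, dual iterate or centering step.
2. Its random version sees the objective only through comparisons. It halves the error in about $\sqrt{mn}$ steps, the square root of the mixing time bound for Dikin walk.
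3. Its deterministic version has the iteration bound of path following with the same barrier.

Dikin's affine scaling method [5] moves from $x$ to the best point of $D_x$. It has long been believed not to be polynomial, on the evidence of Megiddo and Shub [14]. It can converge to a non-optimal point on semi-infinite [20] and semidefinite [16] programs. Polynomial relatives have been obtained by adding centering steps [1] and by working in primal-dual space [9].

Kannan and Narayanan [11] obtained a polynomial relative by randomizing. They send a target level of the objective to infinity by a projective map. They then draw $y$ from $D_x$ and accept it if $x\in D_y$. A conductance argument bounds the number of steps by $O(mn^2\ln\frac m\epsilon)$ from a central point. Narayanan [17] extended this approach to other barriers, with the same bound for polytopes.

Their algorithm departs from Dikin's in three ways: the projective map, the randomness, and the test $x\in D_y$. We show that the first two can be removed, and that random ascent fails if the third is removed.

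Fix $c\neq0$, and let $g(x)=\max_{z\in K}c^Tz-c^Tx$. Given iterates $x_0,x_1,\dots$ and $\epsilon\in(0,\frac12]$, let $\tau$ be the first $t$ with $g(x_t)\le\epsilon g(x_0)$. Call $x_0$ *centered* if $\nabla\phi^TH^{-1}\nabla\phi\le\frac14$ at $x_0$. The analytic center is such a point. As in [11], let $s$ be the largest ratio in which $x_0$ divides a chord of $K$. We consider three walks.

- **(A)** Move to a uniform point of $\{y\in R_x: c^Ty\ge c^Tx\}$.
- **(B)** Do the same with $y$ confined to the dilate of $D_x$ by $1+\frac1n$, so that rejection sampling is efficient.
- **(C)** Run the walk of [11] just described on $K$ itself, vetoing each move that lowers the objective with probability $\frac13$.

**Theorem 1.** *Let $r$ be a sufficiently small universal constant. For each of the walks (A), (B) and (C),*

$$\mathbb E\tau=O\Big(\sqrt{mn}\,\ln\frac1\epsilon\Big)$$

*if $x_0$ is centered, and $\mathbb E\tau=O(\sqrt{mn}\ln\frac1\epsilon+mn\ln 2s)$ for every interior point $x_0$. The first bound is attained, up to a constant, for every $n$ and every even $m\ge4n$.*

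Let $C_{n,k}$ be the cube $[0,1]^n$ with each of the two constraints on the first coordinate written $k$ times.

**Theorem 2.** *Let $r,\delta\in(0,1)$ and $k\ge2^{16}(n+2)/r^2$. There is an objective $c$ on $C_{n,k}$ with the following property. The walk that starts at the center and moves to a uniform point of $\{y\in D_x:c^Ty\ge c^Tx\}$ converges to a non-optimal vertex with probability at least $1-\delta-2^{1-n}$.*

#### 1.0.1 Running times

A move of (B) or (C) costs $O(mn^{\omega-1})$ expected arithmetic operations, as in [11], where $\omega$ is the exponent of matrix multiplication. Taking the best of $O(\ln\frac1\delta)$ runs gives failure probability $\delta$.

One can also optimize by sampling from exponential densities. Dikin walks do this in $\tilde O(mn)$ steps with annealing [12], and in $\tilde O(n^2)$ steps from a warm start with reweighted ellipsoids [4]. Our walks do not wait for mixing, and in this respect they resemble Improving Hit-and-Run [21]. We do not improve on the fastest general algorithms for linear programming [10, 13].

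We have not determined whether the radius $3/40$ of [11] is small enough, or whether (C) remains polynomial when every downhill move is vetoed.

### 1.1 Applications

#### 1.1.1 Dikin's method reversed

**Theorem 3.** *Fix any $r\in(0,1)$. Let $x_0$ be centered, and let $x_{t+1}$ maximize $c^Ty$ over $R_{x_t}$. Then $\tau=O(\sqrt m\ln\frac1\epsilon)$, with a constant depending only on $r$.*

*The same holds when $K$ is a bounded affine section through the interior of the hyperbolicity cone of a polynomial $P$ of degree $m$, and $\phi=-\ln P$. This includes semidefinite programs with $m\times m$ matrices.*

The closest earlier result is that of Renegar and Sondjaja [18], who obtain the same iteration bound. Their method optimizes over a circumscribed ellipsoidal cone and chooses its step length with the help of a dual solution. Theorem 3 keeps Dikin's inscribed ellipsoids, his fixed radius and his greedy rule.

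#### 1.1.2 The algorithm of Kannan and Narayanan

It is remarked in [11] that no local potential function improves at each step of their algorithm. We find one that improves in expectation, and it saves a factor of $n$. Their input is an $m\times n$ matrix $B$ and a vector $c$ such that $Q=\{y:By\le\mathbf 1,\ |c^Ty|\le1\}$ is bounded. Let $\rho=1+\sup_{y\in Q}\|By\|$.

**Theorem 4.** *Run the algorithm of [11, Section 4] with the radius of Theorem 1. Suppose some $z$ satisfies $Bz\le\mathbf1$ and $c^Tz\ge1$. Then with probability at least $1-\delta$, the algorithm finds $y\in Q$ with $c^Ty\ge1-\epsilon$ within $O(mn\ln\frac{m\rho}{\epsilon\delta})$ steps. For $m\ge3n$ and $\epsilon\le\frac18$, some inputs require $\Omega(mn\ln\frac1\epsilon)$ expected steps.*

#### 1.1.3 Reverse bodies and their normals

The *frame at $x$* is a choice of affine coordinates in which $x=0$ and $H(x)=I$, with the constraints scaled so that $b_i=1$. We then drop the subscript $x$, and $D$ is the Euclidean ball of radius $r$. Since $\sum a_ia_i^T=I$, the numbers $\sigma_i=|a_i|^2$ are at most $1$ and sum to $n$. Put $\hat c=c/|c|$ and

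$$u_i=a_i^Ty,\qquad v_i=\frac{u_i}{1-u_i},$$

$$F(y)=\|y\|_y^2=\sum_i v_i^2,\qquad p(y)=\nabla\phi(y)-\nabla\phi(0)=\sum_i v_ia_i .$$

Thus $R=\{F\le r^2\}$.

**Fact 1.** *The set $R$ lies between the balls of radii $\frac r{1+r}$ and $\frac r{1-r}$. On $R$ we have $|v_i|\le r$ and $g(y)\ge g(0)/2$. Moreover,*

$$y=p(y)-\sum_i\frac{v_i^2}{1+v_i}\,a_i,\qquad \tfrac12\nabla F(y)=p(y)+\sum_i v_i^2(2+v_i)\,a_i, \tag{1}$$

$$\tfrac12\nabla^2F(y)=\sum_i(1+3v_i)(1+v_i)^3a_ia_i^T. \tag{2}$$

The inclusions and formulas follow from $y=\sum u_ia_i$, $u_i=v_i/(1+v_i)$ and $\nabla v_i=(1+v_i)^2a_i$. For the bound on $g$, the unit Dikin ellipsoid at $y$ lies in $K$ and contains $y+y/r$. So $g(y+y/r)\ge0$, which gives $g(y)\ge g(0)/(1+r)$.

Equation (1) is the source of our results. The normals to $D$ and to $R$ both approximate the increment $p$ of the barrier gradient, but their errors have opposite signs along every constraint. The sign for $R$ pushes the iterate away from the facets.

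This sign reflects a convexity property of hyperbolic barriers due to Güler [6]. We exploit it through the Bregman divergence of $\phi$, using the three-point identity of Chen and Teboulle [3]. Two known facts suggest that potential. Exact Bregman proximal steps follow the central path [8], and $\nabla\phi$ has no drift along the mirror Langevin diffusion with uniform target [22].

## 2 Random Ascent in Polytopes

### 2.1 Preliminaries

Our walks belong to a family with parameters $\kappa\ge1$ and $q\in[0,1]$. In the frame at the current point, the following is repeated until a point is accepted.

---

1. Draw $y$ uniformly from $\kappa D$.
2. If $y\notin R$, reject it.
3. Otherwise accept $y$ if $c^Ty\ge0$, and accept it with probability $q$ if $c^Ty<0$.

---

The accepted point is called a *move*. Let $W=R\cap\kappa D$, and let $\chi(y)$ be $1$ if $c^Ty\ge0$ and $q$ otherwise. A move has density proportional to $\chi\mathbf 1_W$, which also makes sense for $\kappa=\infty$.

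The walks (A), (B) and (C) have $(\kappa,q)=(\infty,0)$, $(1+\frac1n,0)$ and $(1,\frac23)$. The linear programming walk of [11] has $(\kappa,q)=(1,1)$. We consider only these four pairs. Until Section 2.4, $r$ is small unless stated otherwise, and the constants in $O(r)$ are universal.

### 2.2 Drift of the barrier gradient

The following is our main lemma.

**Lemma 1.** *A move $y$ satisfies*

$$\mathbb E\,p(y)=\lambda\hat c-\sum_i\beta_ia_i,\qquad \frac{r^2\sigma_i}{10n}\le\beta_i\le\frac{3r^2\sigma_i}{n}.$$

*If $q=1$ then $\lambda=0$. If $q\le\frac23$ then $\lambda$ and $\mathbb E\,\hat c^Ty$ are both $\Omega(r/\sqrt n)$. Also $\mathbb E(a^Ty)^2\le2r^2|a|^2/n$ for every vector $a$.*

*Proof.* Let

$$N=(R\,\triangle\, D)\cup\{y\in D:\ |F(y)-|y|^2|>r^2/n\}.$$

Lemma 2 below shows that $\int_Nf=O(r)\int_Df$ for $f=1$ and for $f=(a^Ty)^2$. These functions are even and $W\triangle D\subseteq N$, so

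$$\int_W\chi f=\Big(\frac{1+q}2+O(r)\Big)\int_Df. \tag{3}$$

For the finite values of $\kappa$, this shows that a proposal is accepted with probability at least $\frac16$. It also gives

$$\mathbb E(a^Ty)^2=(1+O(r))\frac{r^2|a|^2}{n+2}. \tag{4}$$

By Cauchy–Schwarz, $\int_N|\hat c^Ty|=O(r^2/\sqrt n)\operatorname{vol}D$. For $q\le\frac23$,

$$\int_D\chi\,\hat c^Ty=\frac{1-q}2\int_D|\hat c^Ty|=\Omega(r/\sqrt n)\operatorname{vol}D .$$

These two estimates prove the claim about $\mathbb E\,\hat c^Ty$.

Next let $G(y)=\max\{F(y),\,|y|^2-(\kappa^2-1)r^2\}$, with $G=F$ if $\kappa=\infty$. Then $W=\{G\le r^2\}$. The function $(r^2-G)\mathbf 1_W$ is Lipschitz and has compact support. Applying the divergence theorem to it on each side of the hyperplane $c^\perp$ gives

$$\mathbb E\,\tfrac12\nabla G(y)=\lambda\hat c,\qquad \lambda=\frac{(1-q)\int_{W\cap c^\perp}(r^2-G)}{2\int_W\chi}. \tag{5}$$

By (2), $G$ is convex on $2D\supseteq W$. Since $G(0)=0$, we have $G\le tr^2$ on $tW$ for $0\le t\le1$. Therefore

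$$\int_{W\cap c^\perp}(r^2-G)\ \ge\ \frac{r^2}n\operatorname{vol}_{n-1}(W\cap c^\perp).$$

Lemma 2, applied in $c^\perp$ to the projections of the $a_i$, gives

$$\operatorname{vol}_{n-1}(W\cap c^\perp)\ge\tfrac12\operatorname{vol}_{n-1}(D\cap c^\perp)=\Omega(\sqrt n/r)\operatorname{vol}D.$$

With (3) and (5), this proves the claims about $\lambda$.

Finally let $A=\{y\in W:G(y)>F(y)\}$. Then $\frac12\nabla G=y$ on $A$, and $\nabla G=\nabla F$ almost everywhere on $W\setminus A$. By (1) and (5), the formula for $\mathbb E\,p$ holds with

$$\beta_i=\mathbb E\Big[v_i^2(2+v_i)\mathbf 1_{W\setminus A}-\frac{v_i^2}{1+v_i}\mathbf 1_A\Big]=(2+O(r))\,\mathbb Eu_i^2-3\,\mathbb E[u_i^2\mathbf 1_A].$$

There are two cases.

1. Suppose $\kappa\ge1+\frac1n$. Then $(\kappa^2-1)r^2>r^2/n$, so $A\subseteq N$. Hence $\mathbb E[u_i^2\mathbf 1_A]=O(r)\,\mathbb Eu_i^2$.
2. Suppose $\kappa=1$ and $q\ge\frac23$. Convexity of $(1-u)^{-2}$ gives $F(y)+F(-y)\ge2|y|^2$, so $A$ and $-A$ are disjoint subsets of $D$. Hence $\int_A\chi u_i^2\le\frac12\int_Du_i^2$, and (3) gives $\mathbb E[u_i^2\mathbf 1_A]\le(\frac35+O(r))\,\mathbb Eu_i^2$.

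In both cases $(\frac15-O(r))\mathbb Eu_i^2\le\beta_i\le(2+O(r))\mathbb Eu_i^2$. Now use (4) and $n\ge3$. □

The next two lemmas hold in every dimension $n\ge2$, for any vectors with $\sum a_ia_i^T=I$. For $\theta$ uniform on the unit sphere, put

$$\theta_i=a_i^T\theta,\qquad X_3=n\sum_i\theta_i^3,\qquad X_4=n\sum_i\theta_i^4,\qquad X=|X_3|+X_4 .$$

Low moments of such sums appear in [11, 19]. We need an exponential moment, because $R$ extends outside $D$.

**Lemma 2.** *If $f=1$ or $f=(a^Ty)^2$, then $\int_Nf=O(r)\int_Df$.*

*Proof.* We have $N\subseteq2D$. For $|u|\le\frac1{10}$, $|(1-u)^{-2}-1-2u|\le4u^2$. So for $0<t\le2r$,

$$|F(t\theta)/t^2-1|\le4rX/n\le8r .$$

If $t\theta\in R\triangle D$, then $r^2/t^2$ lies between $1$ and $F(t\theta)/t^2$. Hence $(t/r)^n\in[e^{-4rX},e^{4rX}]$, an interval of length at most $8rXe^{4rX}$. If $t\theta$ lies in the other part of $N$, then $(t/r)^n\le1<4rX$.

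Thus the ray through $\theta$ meets $N$ in a set of $d(t/r)^n$-measure at most $12rXe^{4rX}$. Polar coordinates give

$$\frac{\int_Nf}{\int_Df}\le12r\,\mathbb E\big[JXe^{4rX}\big],$$

where $J=1$ in the first case, and $J=4(n+2)(a^T\theta)^2/|a|^2$ in the second. In both cases $\mathbb EJ^2=O(1)$. Cauchy–Schwarz and Lemma 3 finish the proof once $r\le2^{-11}$. □

We use the following consequence of [2, Theorem 2.1] and the logarithmic Sobolev inequality on the sphere [15].

**Theorem 5 (Bobkov–Götze).** *For smooth $f$ on the unit sphere of $\mathbb R^n$, $n\ge2$,*

$$\mathbb Ee^{f-\mathbb Ef}\le\mathbb Ee^{|\nabla f|^2/(n-1)}.$$

**Lemma 3.** $\mathbb Ee^{X/128}\le2$.

*Proof.* Since $|\sum t_ia_i|^2\le\sum t_i^2$ and $|\theta_i|\le1$, we have $|\nabla X_3|^2\le9nX_4$ and $|\nabla X_4|^2\le16nX_4$. Also $\mathbb EX_3=0$ and $\mathbb EX_4=3\sum\sigma_i^2/(n+2)\le3$. By Theorem 5,

$$\mathbb Ee^{X_4/64}\le e^{3/64}\,\mathbb Ee^{X_4/128}\le e^{3/64}\big(\mathbb Ee^{X_4/64}\big)^{1/2},$$

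so $\mathbb Ee^{X_4/64}\le e^{3/32}$. Theorem 5 then gives $\mathbb Ee^{\pm X_3/64}\le\mathbb Ee^{18X_4/64^2}\le e^{3/32}$. By Cauchy–Schwarz, $\mathbb Ee^{X/128}\le\sqrt2\,e^{3/32}<2$. □

### 2.3 Potential function and running time

Lemmas 4, 5 and 6 hold for every $r\in(0,1)$. Let $x^*$ be optimal and put $z=(1-\frac\epsilon2)x^*+\frac\epsilon2x_0$. With $w_i=\ell_i(z)/\ell_i(x)$, define

$$\Phi(x)=\phi(z)-\phi(x)-\nabla\phi(x)^T(z-x)=\sum_i(w_i-1-\ln w_i)\ \ge0 .$$

In the frame at $x$ we have $a_i^Tz=1-w_i$.

Call a random point $y\in R$ an *$\eta$-step* if $\mathbb E\,\hat c^Ty\ge\eta$ and

$$\mathbb E\,p(y)=\lambda\hat c-\sum_i\beta_ia_i\qquad\text{with }\lambda\ge\eta,\quad\beta_i\ge0,\quad\sum_i\beta_i\le3 .$$

Put $C=3+r^2/(1-r)$.

**Lemma 4.** *Suppose $g(x)>\epsilon g(x_0)$, and let $\gamma=g(x)/|c|$ in the frame at $x$. An $\eta$-step satisfies*

$$\mathbb E\Phi(y)-\Phi(x)\le C-\frac{\eta\gamma}2-\sum_i\beta_iw_i,\qquad \mathbb E\ln g(y)-\ln g(x)\le-\frac\eta\gamma .$$

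*Proof.* Moving to $y$ multiplies $w_i$ by $1+v_i$. Hence

$$\Phi(y)-\Phi(x)=-p(y)^Tz+\sum_i\big(v_i-\ln(1+v_i)\big). \tag{6}$$

The sum is at most $\sum v_i^2/(1+v_i)\le r^2/(1-r)$. The first term has expectation $-\lambda\hat c^Tz+\sum\beta_i(1-w_i)$. Since $g(z)=\epsilon g(x_0)/2\le g(x)/2$, we have $\hat c^Tz\ge\gamma/2$. This proves the first inequality. The second follows from $g(y)/g(x)=1-\hat c^Ty/\gamma$. □

Thus the gap falls quickly when $\gamma$ is small, and $\Phi$ falls quickly when $\gamma$ is large.

**Lemma 5.** *Suppose every step is an $\eta$-step. From a point $x$ with $\Phi(x)\le\Phi_0$ and $\ln\frac{2g(x)}{\epsilon g(x_0)}\le\Lambda$, where $\Lambda>0$, the expected time to reach $g\le\epsilon g(x_0)$ is at most*

$$\frac{2\sqrt{\Phi_0\Lambda}}\eta+\frac{6C\Lambda}{\eta^2}.$$

*Proof.* We may assume $g(x)>\epsilon g(x_0)$. Let $M=\max\{\Phi_0/\Lambda,\ 9C^2/\eta^2\}$ and

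$$\Psi=\Phi+M\ln\frac{2g}{\epsilon g(x_0)} .$$

Initially $\Psi\le2M\Lambda$. A step at most halves $g$, so $\Psi\ge0$ up to and including the hitting time. Before that time, Lemma 4 bounds the expected increment of $\Psi$ by

$$C-\eta\Big(\frac\gamma2+\frac M\gamma\Big)\le C-\eta\sqrt{2M}\le-\eta\sqrt M .$$

By optional stopping, the expected time is at most $2\Lambda\sqrt M/\eta$. □

**Lemma 6.** *(1) If $x_0$ is centered, then $\Phi(x_0)\le m(2+\ln\frac2\epsilon)$.*

*(2) In general, let $\Lambda=\ln\frac{4s}\epsilon$. Then $\Phi(x_0)\le m(s+\Lambda)$, and at every interior point $x$,*

$$\ln\frac{2g(x)}{\epsilon g(x_0)}\le\Lambda,\qquad \sum_i\sigma_iw_i\ge\frac{\Phi(x)}m-\Lambda-1 .$$

*Proof.* Note that $\ell_i(z)\ge\frac\epsilon2\ell_i(x_0)$. For (1), work in the frame at $x_0$, where

$$\sum_i w_i-m=-\nabla\phi(0)^Tz\le\tfrac12|z|\le\tfrac12\Big(\sum_i w_i+\sqrt m\Big).$$

So $\sum w_i\le3m$, and (1) follows.

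For (2), a nonnegative affine function on $K$ is at most $1+s\le2s$ times its value at $x_0$. This gives the first two bounds. It also shows that $w_i\ge e^{-\Lambda}$ at every $x$, so $\Phi(x)\le\sum d_i+m\Lambda$, where $d_i=|w_i-1|$.

In the frame at $x$ we may assume $z\ne0$. Then $\sigma_i\ge(a_i^Tz)^2/|z|^2=d_i^2/\sum_j d_j^2$. Since $w_i\ge\max(0,d_i-1)$, Chebyshev's sum inequality gives

$$\sum_i\sigma_iw_i\ge\frac{\sum d_i^3}{\sum d_i^2}-1\ge\frac1m\sum_i d_i-1 .\qquad□$$

*Proof of Theorem 1.* By Lemma 1, each move is an $\eta$-step with $\eta=\Omega(1/\sqrt n)$. For a centered start, apply Lemma 5 with $\Lambda=\ln\frac2\epsilon$, using Lemma 6(1) and $n\le m$.

For a general start, let $\Lambda=\ln\frac{4s}\epsilon$. Before time $\tau$, Lemmas 1, 4 and 6 give

$$\mathbb E\Phi(y)-\Phi(x)\le C-\frac{r^2}{10n}\Big(\frac{\Phi(x)}m-\Lambda-1\Big).$$

Let $\Phi_0=C'm(n+\Lambda)$ for a large constant $C'$. The right side is at most $-r^2\Phi(x)/(20mn)$ whenever $\Phi(x)>\Phi_0$. Let $\tau_1$ be the smaller of $\tau$ and the first time at which $\Phi\le\Phi_0$. Since $\Phi(x_0)\le s\Phi_0$, Markov's inequality gives

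$$\mathbb P[\tau_1>t]\le s\Big(1-\frac{r^2}{20mn}\Big)^t .$$

So $\mathbb E\tau_1=O(mn\ln2s)$. By Lemma 5, the expected remaining time is

$$O\big(\sqrt{mn(n+\Lambda)\Lambda}+n\Lambda\big)=O(\sqrt{mn}\,\Lambda+mn),$$

which proves the second bound.

For tightness, minimize the first coordinate over $C_{n,k}$ from the center, with $m=2(k+n-1)$ and $k\ge n$. Here $g$ is the slack of a constraint $i$ that occurs $k$ times, so $\sigma_i\le1/k$. A move lowers $\ln g$ by at most $2|u_i|$, whose expectation is $O(1/\sqrt{nk})$ by Lemma 1. Hence $\mathbb E\tau=\Omega(\sqrt{nk}\ln\frac1\epsilon)$. □

### 2.4 Ascent without the reverse test

*Proof of Theorem 2.* In this proof, subscripts denote coordinates. We minimize $x_1+\zeta(x_2+\dots+x_n)$, where

$$\zeta=\frac{\delta r^2}{128\,n(n+2)\sqrt k}.$$

The origin is the only optimum. Put $d(t)=(t^{-2}+(1-t)^{-2})^{-1/2}$ and $\psi(t)=\sqrt{t(1-t)}$, so that $\psi^2\le d\le\min(t,1-t)\le\psi$. A step has the form

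$$x_1'=x_1+r\,d(x_1)\xi_1/\sqrt k,\qquad x_j'=x_j+r\,d(x_j)\xi_j\quad(j\ge2).$$

Here $\xi$ is uniform in the half $\{\nu^T\xi\le0\}$ of the unit ball, where $\nu=(d(x_1)/\sqrt k,\ \zeta d(x_2),\dots,\zeta d(x_n))$.

Define the *blind walk* by using the half ball $\{\xi_1\le0\}$ instead. Along it, $x_1\le\frac12$, so $d(x_1)\ge x_1/2$. Two half balls at angle $\alpha$ are at total variation distance $\alpha/\pi\le\frac12\tan\alpha$. So the steps of the two walks from such a point $x$ can be coupled to agree except with probability

$$\zeta\sqrt k\sum_{j\ge2}\psi(x_j)/x_1. \tag{7}$$

We bound (7) along the blind walk. We have $\psi''=-1/(4\psi^3)$, and $\psi\le2\psi(x_j)$ between $x_j$ and $x_j'$. By Taylor's theorem, the average of $\psi(x_j')$ over the sign of $\xi_j$ is at most $(1-r^2\xi_j^2/64)\psi(x_j)$. Also $1/x_1'\le(1+2r|\xi_1|/\sqrt k)/x_1$. Since $\mathbb E\xi_i^2=1/(n+2)$, a step multiplies the expectation of $\psi(x_j)/x_1$ by at most

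$$1-\frac{r^2}{64(n+2)}+\frac{2r}{\sqrt{k(n+2)}}\le1-\frac{r^2}{128(n+2)} .$$

The initial value is $1$. Summing (7) over time shows that the two walks agree forever with probability at least $1-\delta$.

In the blind walk $x_1'\le(1-r|\xi_1|/(2\sqrt k))x_1$, so $x_1\to0$ almost surely. Each other coordinate is a bounded martingale with $\mathbb E\psi(x_j)\to0$, so it converges to $0$ or $1$. By the symmetries $x_j\mapsto1-x_j$, the limit is uniform on $\{0\}\times\{0,1\}^{n-1}$. □

## 3 Deterministic algorithm for linear and hyperbolic programming

### 3.1 Algorithm

---

1. Start at a centered point $x_0$.
2. Let $x_{t+1}$ maximize $c^Ty$ over interior points $y$ with $\|y-x_t\|_y\le r$.

---

### 3.2 Analysis

To pass from semidefinite to hyperbolic programs we follow [18] in using the result of [7].

**Theorem 6 (Helton–Vinnikov).** *Let $P$ be a real polynomial in two variables, of degree at most $m$, with $P(0)=1$. Suppose its restriction to each line through $0$ has only real zeros. Then $P(t_1,t_2)=\det(I+t_1A_1+t_2A_2)$ for some real symmetric $m\times m$ matrices $A_1,A_2$.*

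*Proof of Theorem 3.* First let $K$ be a polytope, and work in the frame at $x_t$. The set $R$ is compact, since $\phi$ is bounded on it. A maximizer $y$ has $F(y)=r^2$, and Fact 1 gives $\frac r{1+r}\le\hat c^Ty\le\frac r{1-r}$. By (1),

$$\tfrac12\,y^T\nabla F(y)=\sum_i v_i^2(1+v_i)\ge(1-r)r^2 .$$

So $\nabla F(y)\ne0$, and the Lagrange condition reads $\frac12\nabla F(y)=\lambda\hat c$ with $\lambda\ge r(1-r)^2$. By (1) again, $y$ is an $r(1-r)^2$-step, with $\beta_i=v_i^2(2+v_i)$. Lemmas 5 and 6(1) give the bound.

Now let $\phi=-\ln\det S$, where $S$ is an affine symmetric pencil. In the frame at $x_t$, a congruence makes $S(h)=I-U(h)$, with $U$ linear and $|h|^2=\operatorname{tr}U(h)^2$. Given $y$, choose an orthonormal basis that diagonalizes $U(y)$, and define $a_i$ by $a_i^Th=U(h)_{ii}$. The $u_i$ are then the eigenvalues of $U(y)$, so $|y|^2=\sum u_i^2$ and $F(y)=\sum v_i^2$.

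The gradient of $\operatorname{tr}f(U(y))$ is $\sum f'(u_i)a_i$. Hence $p=\sum v_ia_i$, and (1), (6) and the bounds of Fact 1 remain true. Also $1-a_i^Tz=S(z)_{ii}\ge0$. For $y\in R$ we therefore obtain

$$\Phi(y)-\Phi(0)\le C-\tfrac12\nabla F(y)^Tz . \tag{8}$$

With the Lagrange condition, this gives Lemma 4 without the term $\sum\beta_iw_i$, which Lemma 5 does not use. The proof of Lemma 6(1) applies with $w_i$ the eigenvalues of $S(x_0)^{-1}S(z)$. This proves the semidefinite case.

Finally let $\phi=-\ln P$. We have used (8), the bounds of Fact 1, the bound on $y^T\nabla F(y)$, and Lemma 6(1). Each involves only the restriction of $\phi$ to a plane through an interior point. A hyperbolic polynomial has only real zeros on lines through such a point. By Theorem 6 the restriction is a log-determinant barrier up to an additive constant, so all these inequalities hold. □

### 3.3 Implementation of a reverse step

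For polytopes and $r\le\frac1{100}$, one inversion of $H$ per step suffices. In the frame at $x_t$, iterate from $y=0$ the map

$$y\ \mapsto\ y-\tfrac12\nabla F(y)+r\hat c .$$

Its first iterate is Dikin's step. By (2) the map is $\frac17$-Lipschitz on $2D$, so it sends $2D$ into the ball of radius $2r/7$ about $r\hat c$. Its fixed point is the exact reverse step for a radius between $r/2$ and $2r$.

After $j\ge1$ iterations, $|\frac12\nabla F(y)-r\hat c|\le7^{-j}$. So $y$ is an $(r/2)$-step for radius $2r$, apart from an error that adds at most $7^{-j}|z|$ to the first bound of Lemma 4.

Self-concordance gives $\Phi\ge|z|-\ln(1+|z|)$, hence $|z|\le2\Phi+1$. As long as $\Psi$ has been decreasing, $\Phi\le\Psi=O(m\ln\frac1\epsilon)$. Thus $j=O(\ln(m\ln\frac2\epsilon))$ keeps the error below $1$, and by induction Lemma 5 holds with $C+1$ in place of $C$. A step costs $O(mn^{\omega-1}+mnj)$ operations.

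## 4 Analysis of the algorithm of Kannan and Narayanan

The algorithm of [11] applies the map $y\mapsto x=y/(1-c^Ty)$ to a truncation of $Q$. With $\hat\epsilon=\epsilon\delta/(4n)$ and $B_i$ the rows of $B$, the image is

$$K=\{x:\ (B_i-c)^Tx\le1\ \ (i\le m),\quad -2c^Tx\le1,\quad c^Tx\le1/\hat\epsilon-1\}.$$

We call the last two constraints the *floor* and the *ceiling*, and index them by $-$ and $+$.

The algorithm starts at a uniform point of the unit Dikin ellipsoid at the origin. It runs the walk $(\kappa,q)=(1,1)$, making a proposal with probability $\frac12$ at each step. It stops when $c^Tx\ge1/\epsilon-1$, which means $c^Ty\ge1-\epsilon$. By (3), each step is a move with probability at least $\frac13$.

*Proof of Theorem 4.* Scale $z$ so that $c^Tz=1$. Then $z\in Q$. Regard $z$ as a direction in $K$, and define

$$Y(x)=-\nabla\phi(x)^Tz=\sum_iw_i,\qquad w_i=-a_i^Tz/\ell_i(x).$$

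For $i\le m$ the numerator is $1-B_i^Tz\in[0,\rho]$. Before the algorithm stops,

$$w_-=\frac2{1+2c^Tx}\ge\epsilon,\qquad 0<-w_+\le\frac1{1/\hat\epsilon-1/\epsilon}\le\frac\epsilon{11}.$$

In particular $Y\ge\epsilon/2$.

In the frame at $x$, a move changes $Y$ by $-p(y)^Tz=\sum w_iv_i$. By Lemma 1 this has expectation $-\sum\beta_iw_i$. The floor and ceiling are parallel, so $\sigma_+/\sigma_-=(w_+/w_-)^2$. It follows that

$$\beta_+|w_+|\le30\cdot11^{-3}\beta_-w_-\le\tfrac12\beta_-w_- .$$

Let $\sum'$ omit the ceiling. We have $\sigma_i\ge w_i^2/|z|^2$ and $|z|^2=\sum w_j^2\le2\sum'w_j^2$. By Chebyshev's sum inequality,

$$\sum_i\beta_iw_i\ \ge\ \frac{r^2}{20n}{\sum}'\sigma_iw_i\ \ge\ \frac{r^2}{40n}\,\frac{\sum'w_i^3}{\sum'w_i^2}\ \ge\ \frac{r^2\,Y}{40(m+1)n}.$$

For $\xi$ uniform in the unit ball, $\mathbb E(1-\xi_1^2)^{-1}=\frac n{n-1}\le2$. By symmetry of the starting distribution, $\mathbb E[1/\ell_i(x_0)]\le2/\ell_i(0)$. So the initial expectation of $\sum'w_i$ is at most $2(m\rho+2)$. By Markov's inequality, the probability that the algorithm has not stopped after $t$ steps is at most

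$$\frac{4(m\rho+2)}\epsilon\Big(1-\frac{r^2}{120(m+1)n}\Big)^t .$$

This proves the upper bound.

For the lower bound, let $c=z=e_1$. Let the rows of $B$ be $e_1\pm e_j$ for $j\ge2$, together with $k=m-2n+2\ge m/3$ copies of $-e_1$. Then $K$ is a box whose floor occurs $k+1$ times. Only the floors and the ceiling have $w_i\ne0$. Before the algorithm stops, each of these has $\sigma_i\le1/k$, and $\sum|w_i|\le2Y$.

By Lemma 1 and Cauchy–Schwarz, the relative change $\Delta=\sum w_iv_i/Y$ in a move satisfies

$$|\Delta|\le2r,\qquad \mathbb E\Delta\ge-O\Big(\frac1{nk}\Big),\qquad \mathbb E\Delta^2=O\Big(\frac1{nk}\Big).$$

Since $\ln(1+\Delta)\ge\Delta-\Delta^2$, a step lowers $\ln Y$ by $O(\frac1{nk})$ in expectation. Initially $Y\ge k$, and on stopping $Y\le4k\epsilon$. By optional stopping, the expected number of steps is $\Omega(nk\ln\frac1{4\epsilon})=\Omega(mn\ln\frac1\epsilon)$. □

## References

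[1] E. Barnes, S. Chopra and D. Jensen, "A polynomial time version of the affine scaling algorithm," working paper, New York University (1988).

[2] S. Bobkov and F. Götze, "Exponential integrability and transportation cost related to logarithmic Sobolev inequalities," *J. Funct. Anal.* **163** (1999).

[3] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.* **3** (1993).

[4] Y. Chen and Y. Kook, "On two proofs of $d^2$ mixing of weighted Dikin walks," arXiv:2608.28566 (2026).

[5] I. I. Dikin, "Iterative solution of problems of linear and quadratic programming," *Soviet Math. Dokl.* **8** (1967).

[6] O. Güler, "Hyperbolic polynomials and interior point methods for convex programming," *Math. Oper. Res.* **22** (1997).

[7] J. W. Helton and V. Vinnikov, "Linear matrix inequality representation of sets," *Comm. Pure Appl. Math.* **60** (2007).

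[8] A. Iusem, B. Svaiter and J. da Cruz Neto, "Central paths, generalized proximal point methods, and Cauchy trajectories in Riemannian manifolds," *SIAM J. Control Optim.* **37** (1999).

[9] B. Jansen, C. Roos and T. Terlaky, "A polynomial primal-dual Dikin-type algorithm for linear programming," *Math. Oper. Res.* **21** (1996).

[10] S. Jiang, R. Kyng and G. Zöcklein, "Solving linear programs in truly matrix multiplication time," arXiv:2612.24403 (2026).

[11] R. Kannan and H. Narayanan, "Random walks on polytopes and an affine interior point method for linear programming," *STOC* (2009); *Math. Oper. Res.* **37** (2012).

[12] Y. Kook and S. Vempala, "Gaussian cooling and Dikin walks: the interior-point method for logconcave sampling," *COLT* (2024).

[13] Y. T. Lee and A. Sidford, "Solving linear programs with Sqrt(rank) linear system solves," arXiv:1910.08033 (2019).

[14] N. Megiddo and M. Shub, "Boundary behavior of interior point algorithms in linear programming," *Math. Oper. Res.* **14** (1989).

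[15] C. Mueller and F. Weissler, "Hypercontractivity for the heat semigroup for ultraspherical polynomials and on the $n$-sphere," *J. Funct. Anal.* **48** (1982).

[16] M. Muramatsu, "Affine scaling algorithm fails for semidefinite programming," *Math. Programming* **83** (1998).

[17] H. Narayanan, "Randomized interior point methods for sampling and optimization," *Ann. Appl. Probab.* **26** (2016).

[18] J. Renegar and M. Sondjaja, "A polynomial-time affine-scaling method for semidefinite and hyperbolic programming," arXiv:1410.6734 (2014).

[19] S. Sachdeva and N. Vishnoi, "The mixing time of the Dikin walk in a polytope: a simple proof," *Oper. Res. Lett.* **44** (2016).

[20] R. Vanderbei, "Affine-scaling trajectories associated with a semi-infinite linear program," *Math. Oper. Res.* **20** (1995).

[21] Z. Zabinsky, R. Smith, J. McDonald, H. Romeijn and D. Kaufman, "Improving Hit-and-Run for global optimization," *J. Global Optim.* **3** (1993).

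[22] K. Zhang, G. Peyré, J. Fadili and M. Pereyra, "Wasserstein control of mirror Langevin Monte Carlo," *COLT* (2020).
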